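# A Short Proof of the Recovery Bound for Binary Masks in Snapshot Compressive Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snapshot compressive imaging (SCI) reconstructs $B$ frames of $n$ pixels each from one masked sum. Zhao and Jalali bounded the error of compression-based recovery under i.i.d. Bernoulli masks, and showed that their bound is smallest at a mask density below $1/2$. We give a shorter, self-contained proof of their theorem. It does not show that any residual is close to its mean, and it invokes no concentration theorem. Instead, it compares each inaccurate codeword directly with the compressed signal, through one inequality that is checked at the four corners of a square. The argument also improves the failure probability in the theorem from $2^{Br+1}e^{-n\epsilon^2/(2B^2)}$ to $2^{Br}e^{-n\epsilon^2/B}$. The optimal density follows in closed form, without differentiation.

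## I. Introduction

An SCI camera multiplies each frame of a video or hyperspectral cube by a mask and records only the sum of the masked frames (see [1] for a survey). There are then $B$ unknowns per measurement, so recovery depends on the structure of the signal. Compressible signal pursuit (CSP) [2], [3] describes this structure by a lossy compression code and returns the codeword that best fits the measurements.

The main theorem of Zhao and Jalali [4, Theorem 1] bounds the error of CSP for i.i.d. binary masks. Its proof introduces two deviation events, each with its own tolerance. One bounds the residual of the compressed signal from above, and the other bounds the residuals of all codewords from below. Hoeffding's inequality is applied to each event, and the resulting estimates are chained together. CSP, however, depends only on which residual is smallest. This suggests the following question.

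**Question 1.** Can the theorem be proved by comparing two residuals directly, without estimating the deviations of either one?

We show that it can. The contributions are:

1. A proof of [4, Theorem 1] in which a single convexity inequality replaces the two events, the two uses of Hoeffding's inequality, and the chain of estimates.
2. From the same proof, an exponent larger by a factor of $2B$, and an explicit optimal density.
3. Immediate extensions that include the bounds of [4] for $\pm1$ masks and for masks that are Markov across frames.

The separate result of [4] on in-frame dependence (its Theorem 2) is not treated here.

### A. Related work

The two-event argument appears for Gaussian masks in Jalali and Yuan [3] and for binary masks in [4]. It is retained in the extended version [5] and reused for saturated measurements in [6]. From [4] we keep the choice of reference codeword, the formula for the expected residual (rederived below), and the union bound over the codebook.

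The other ingredients also have precedents. Summing pairwise error probabilities is standard in channel coding. The exponential-moment method is classical [7], and bounding an exponential by its chord is the first step in Hoeffding's work [8]. Inequality (6) below is a two-variable form of that step. The expression $\exp(-(\sqrt a-\sqrt b)^2)$ is the known bound for a race between two independent Poisson variables [9, Appendix A]. Here it arises for two residuals that depend on the same masks. Bounds of the shape of Corollary 1 are called optimistic rates in learning theory [10]. None of these results is assumed in the proofs.

### B. Notations

A vector $\mathbf x\in\mathbb R^{nB}$ consists of frames $\mathbf x_1,\dots,\mathbf x_B\in\mathbb R^n$, and $x_{ij}$ is pixel $j$ of frame $i$. Its mean frame is $\bar{\mathbf x}=\frac1B\sum_i\mathbf x_i$. The index $i$ always runs over $1,\dots,B$, and $j$ over $1,\dots,n$.

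### C. Outline

Sections II and III fix the measurement model and the decoder. Section IV states the results, Section V proves them, and Section VI concludes. The Appendix shows that a boundedness convention used in [4] cannot be omitted.

## II. Problem statement

The mask of frame $i$ is a known matrix $\mathbf D_i=\mathrm{diag}(D_{i1},\dots,D_{in})$. The task is to estimate $\mathbf x$ from
$$
\mathbf y=\sum_i\mathbf D_i\mathbf x_i\in\mathbb R^n .
$$
As in the theorems of [4], the measurements are noiseless and $\mathbf x$ is fixed. All probabilities are over the masks.

## III. Compression-based SCI recovery

Let $\rho>0$, and let $\mathcal Q\subset[-\rho/2,\rho/2]^{nB}$ be the signal class. A code of rate $r$ and distortion $\delta$ provides a codebook $\mathcal C$ with $|\mathcal C|\le2^{Br}$. It assigns to each $\mathbf x\in\mathcal Q$ a codeword $\tilde{\mathbf x}\in\mathcal C$ with $\|\mathbf x-\tilde{\mathbf x}\|_2^2\le\delta$.

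Codewords are taken to lie in the same cube $[-\rho/2,\rho/2]^{nB}$. This convention is implicit in [4], whose proof uses $|x_{ij}-c_{ij}|\le\rho$, and the theorem is false without it (see the Appendix). Any code can be made to satisfy it by clipping, which increases neither the rate nor the distortion.

CSP returns
$$
\hat{\mathbf x}\in\arg\min_{\mathbf c\in\mathcal C}L(\mathbf c),\qquad 
L(\mathbf c)=\Big\|\mathbf y-\sum_i\mathbf D_i\mathbf c_i\Big\|_2^2, \tag{1}
$$
with ties broken arbitrarily. We call $L(\mathbf c)$ the residual of $\mathbf c$.

## IV. Characterization of effect of masks

### A. i.i.d. Bernoulli masks

**Theorem 1.** *Let $\mathcal Q$ and $\mathcal C$ be as in Section III, and let the $D_{ij}$ be i.i.d. $\mathrm{Bern}(p)$ with $0<p<1$. For every $\mathbf x\in\mathcal Q$ and $\epsilon>0$,*
$$
\frac1{nB}\|\mathbf x-\hat{\mathbf x}\|_2^2\le\Big(1+\frac{Bp}{1-p}\Big)\frac{\delta}{nB}+\frac{\rho^2\epsilon}{p(1-p)} \tag{2}
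$$
*with probability at least $1-2^{Br}\exp(-n\epsilon^2/B)$. As a function of $p$, the right side of (2) has the unique minimizer*
$$
p^*=\frac1{1+\sqrt{1+\delta/(n\rho^2\epsilon)}}. \tag{3}
$$
*In particular, $p^*<1/2$ whenever $\delta>0$.*

Inequality (2) is exactly the bound of [4, Theorem 1]. That theorem asserts it with probability larger than $1-2^{Br+1}\exp(-n\epsilon^2/(2B^2))$, a strictly smaller number for all parameter values. The condition $\delta>0$ is implicit in the claim $p^*<1/2$ of [4], since for $\delta=0$ the bound is minimized at $1/2$.

Stopping the proof one step earlier gives the next corollary. Like [5, Theorem 4.1], it also controls the error in the mean frame.

**Corollary 1.** *In the setting of Theorem 1, let $\mathbf e=\mathbf x-\hat{\mathbf x}$ and $t>0$. With probability at least $1-2^{Br}e^{-t}$,*
$$
\sqrt{\frac{\|\mathbf e\|_2^2}{nB}+\frac{Bp}{1-p}\,\frac{\|\bar{\mathbf e}\|_2^2}{n}}
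\le\sqrt{\Big(1+\frac{Bp}{1-p}\Big)\frac{\delta}{nB}}+\rho\sqrt{\frac{Bt}{np(1-p)}} .
$$

### B. Masks with out-of-frame dependence

The proof needs independence only between different pixels. Within a pixel, it uses only boundedness and the first two moments.

**Corollary 2.** *Let the vectors $(D_{1j},\dots,D_{Bj})$, $j=1,\dots,n$, be independent. Suppose that every entry lies in $[-1,1]$ and has mean $m$, and that each vector has a covariance matrix with eigenvalues in $[\lambda_-,\lambda_+]$, where $\lambda_->0$. Then, for every $\mathbf x\in\mathcal Q$ and $\epsilon>0$,*
$$
\frac1{nB}\|\mathbf x-\hat{\mathbf x}\|_2^2\le\frac{\lambda_++Bm^2}{\lambda_-}\,\frac{\delta}{nB}+\frac{\rho^2\epsilon}{\lambda_-}
$$
*with probability at least $1-2^{Br}\exp\big(-n\epsilon^2/(4\lambda_-B)\big)$.*

Two further bounds of [4] follow.

- **Markov masks.** Let each pixel's mask entries form a stationary binary Markov chain, with transition probabilities $q_0$ from 0 to 1 and $q_1$ from 1 to 0. Put $\alpha=1-q_0-q_1$. Since $\mathrm E[D_{i+1,j}\mid D_{1j},\dots,D_{ij}]=q_0+\alpha D_{ij}$, the mean is $p=q_0/(q_0+q_1)$ and the covariance matrix is $p(1-p)\Lambda$, where $\Lambda_{ik}=\alpha^{|i-k|}$. Its smallest eigenvalue is at most its diagonal entry $p(1-p)\le1/4$. This gives [4, Theorem 3].
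- **Sign masks.** For i.i.d. $\pm1$ entries with $\mathrm P(D_{ij}=1)=p$, take $m=2p-1$ and $\lambda_\pm=4p(1-p)\le1$. This gives the bound of [4, Corollary 1] for $B\ge2$. For $B=1$ that bound holds surely, because the mask is an isometry.

## V. Proofs

### A. Proof of Theorem 1

Multiplying the signals, the codewords, $\rho$ and $\sqrt\delta$ by a common positive factor does not change the statement, so assume $\rho=1/B$. For each codeword $\mathbf c$, the residual $L(\mathbf c)$ is then the sum of the $n$ independent variables
$$
U_j(\mathbf c)=\Big(\sum_iD_{ij}(x_{ij}-c_{ij})\Big)^2\in[0,1].
$$
Writing each second moment as a variance plus a squared mean gives
$$
\mathrm E L(\mathbf c)=p(1-p)\|\mathbf x-\mathbf c\|_2^2+p^2\Big\|\sum_i(\mathbf x_i-\mathbf c_i)\Big\|_2^2 . \tag{4}
$$

Fix a codeword $\mathbf c$ that violates (2) when put in place of $\hat{\mathbf x}$, and set
$$
a=p(1-p)\|\mathbf x-\mathbf c\|_2^2,\qquad b=\big(p(1-p)+Bp^2\big)\delta .
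$$
By (4) and Cauchy–Schwarz, $\mathrm EL(\mathbf c)\ge a$ and $\mathrm EL(\tilde{\mathbf x})\le b$. Moreover,
$$
a-b>\frac{n\epsilon}{B},\qquad a\le\frac{n}{4B}. \tag{5}
$$
The first inequality is the violation of (2), multiplied by $nBp(1-p)$. The second holds because $p(1-p)\le1/4$ and $\|\mathbf x-\mathbf c\|_2^2\le nB\rho^2=n/B$.

For $s\ge1$ and $(u,v)\in[0,1]^2$,
$$
s^{u-v}\le1+(s-1)u-(1-1/s)v . \tag{6}
$$
Indeed, the left side is convex in $(u,v)$ and the right side is affine, so it suffices to check the four corners. Three give equality, and $(1,1)$ gives $2\le s+1/s$.

Now use, in order, Markov's inequality, independence of the pixels, and (6) followed by $1+w\le e^w$:
$$
\begin{aligned}
\mathrm P\big(L(\mathbf c)\le L(\tilde{\mathbf x})\big)
&\le\mathrm E\,s^{L(\tilde{\mathbf x})-L(\mathbf c)}
=\prod_j\mathrm E\,s^{U_j(\tilde{\mathbf x})-U_j(\mathbf c)}\\
&\le\exp\big((s-1)b-(1-1/s)a\big).
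\end{aligned}
$$
Taking $s=\sqrt{a/b}$, or letting $s\to\infty$ if $b=0$, yields
$$
\mathrm P\big(L(\mathbf c)\le L(\tilde{\mathbf x})\big)\le\exp\big(-(\sqrt a-\sqrt b)^2\big). \tag{7}
$$
By (5),
$$
(\sqrt a-\sqrt b)^2=\frac{(a-b)^2}{(\sqrt a+\sqrt b)^2}\ge\frac{(a-b)^2}{4a}\ge\frac{n\epsilon^2}{B}.
$$
CSP can return $\mathbf c$ only if $L(\mathbf c)\le L(\tilde{\mathbf x})$. Summing (7) over the at most $2^{Br}$ violating codewords proves the probability bound.

For (3), put $z=p/(1-p)$, so that $1/(p(1-p))=z+2+1/z$. Up to an additive constant, the right side of (2) equals
$$
\Big(\frac\delta n+\rho^2\epsilon\Big)z+\frac{\rho^2\epsilon}{z}.
$$
These two positive terms have a constant product, so their sum is least exactly when they are equal. This happens at $1/z=\sqrt{1+\delta/(n\rho^2\epsilon)}$, which is (3). ∎

### B. Proof of Corollary 1

Again assume $\rho=1/B$. The derivation of (7) applies to any codeword $\mathbf c$ and any $a$ with $b<a\le\mathrm EL(\mathbf c)$. Take $a=\mathrm EL(\mathbf c)$. A codeword with
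$$
\sqrt{\mathrm EL(\mathbf c)}>\sqrt b+\sqrt t
$$
is then returned with probability at most $e^{-t}$. Dividing this inequality by $\sqrt{nBp(1-p)}$ and using (4) shows that these are exactly the codewords violating the claimed bound. A union bound finishes the proof. ∎

### C. Proof of Corollary 2

With $\rho=1/B$, we still have $U_j(\mathbf c)\in[0,1]$, and the pixels are still independent. Let $\Sigma_j$ be the covariance matrix at pixel $j$, and let $\mathbf w_j=(x_{ij}-c_{ij})_{i=1}^B$. Then $\mathrm EU_j(\mathbf c)=\mathbf w_j^T\Sigma_j\mathbf w_j+m^2(\mathbf 1^T\mathbf w_j)^2$, so
$$
\lambda_-\|\mathbf x-\mathbf c\|_2^2\le\mathrm EL(\mathbf c)\le(\lambda_++Bm^2)\|\mathbf x-\mathbf c\|_2^2 .
$$
For a codeword violating the claimed bound, set $a=\lambda_-\|\mathbf x-\mathbf c\|_2^2$ and $b=(\lambda_++Bm^2)\delta$. Then $a-b>n\epsilon/B$ and $a\le\lambda_-n/B$. Hence (7) holds, with $(\sqrt a-\sqrt b)^2\ge n\epsilon^2/(4\lambda_-B)$. Summing over the violating codewords gives the result. ∎

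## VI. Conclusion

The recovery theorem of Zhao and Jalali follows from one comparison per codeword, and inequality (6) reduces that comparison to two expected values. The better exponent comes from the fact that the quantities $a$ and $b$ are at most $n/(4B)$, which an estimate based only on the range of the summands does not use.

## Appendix: The codewords must be bounded

The following example meets every hypothesis except that one codeword lies outside the cube. Take $B=r=\rho=1$, $p=1/4$ and $\epsilon=1/32$. Let $\mathcal Q=\{\mathbf x,\mathbf x'\}$, where $\mathbf x=-\frac12\mathbf 1$ and $\mathbf x'=\frac12\mathbf 1$. The code reproduces $\mathbf x'$ exactly and maps $\mathbf x$ to
$$
\tilde{\mathbf x}=\mathbf x+(\sqrt{n/2},0,\dots,0),
$$
so $\delta=n/2$. The right side of (2) is $5/6$, whereas $\frac1n\|\mathbf x-\mathbf x'\|_2^2=1$.

When $\mathbf x$ is measured, $L(\mathbf x')=\sum_jD_{1j}$ and $L(\tilde{\mathbf x})=nD_{11}/2$. Thus CSP returns $\mathbf x'$, and (2) fails, whenever $D_{11}=1$ and $\sum_jD_{1j}<n/2$. By the law of large numbers, the probability of this event tends to $1/4$ as $n\to\infty$. The failure probability allowed by [4, Theorem 1] is $4e^{-n/2048}$, which tends to $0$.
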